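# Randomized SGDA under the NC-PŁ Condition: A Near-Optimal Trade-off between Descent and Ascent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Randomized Stochastic Gradient Descent Ascent (RSGDA) on nonconvex-PŁ problems with condition number $\kappa$ and gradient variances $\sigma_x^2,\sigma_y^2$. With a proximal anchor of adjustable strength $m\in[1,\kappa]$, the stationarity measure of the last iterate tends to zero almost surely at a stepsize ratio of order $m^2$ rather than $\kappa^2$. To leading order, an $\epsilon$-stationary point takes $O(\kappa^2m^{-2}\sigma_x^2\epsilon^{-4})$ descent samples and $O(m\kappa^2\sigma_y^2\epsilon^{-4})$ ascent samples. This lowers the best known factor $\kappa^2(\sigma_x^2+\sigma_y^2)$ in the sample complexity to $\sigma_x^2+\kappa^2\sigma_x^{2/3}\sigma_y^{4/3}+\kappa^2\sigma_y^2$. We prove that the whole trade-off is optimal among zero-respecting algorithms, up to logarithmic factors.

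## 1 Introduction

Adversarial training, generative modelling and robust learning all lead to problems of the form

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}F(x,y),\tag{1}$$

where only noisy partial gradients are available. We write $\phi(x)=\max_yF(x,y)$. We consider the NC-PŁ setting, in which $F$ is $L$-smooth and satisfies a Polyak–Łojasiewicz inequality in $y$ with condition number $\kappa$.

RSGDA (Sebbouh et al. 2022) tosses a coin with bias $p$ at each iteration to choose between a descent step of size $\alpha_k$ and an ascent step of size $\eta_k$. Liu et al. (2023) analyzed it under the NC-PŁ condition. Their main theorem assumes $(1-p)\eta_k\ge18\kappa^2p\alpha_k$ and gives $\min_{t<k}h_t=o(1/\sum_{t<k}\alpha_t)$ almost surely, where $h_t$ measures the stationarity of both $F$ and $\phi$. The resulting rate is $o(k^{-1/2+\delta})$ for any $\delta>0$.

With constant steps, their analysis needs order $\kappa^4\sigma^2L\Delta\epsilon^{-4}$ samples, where $\Delta$ is an initial gap and $\sigma^2=\sigma_x^2+\sigma_y^2$. The best bound we know under these assumptions replaces $\kappa^4$ by $\kappa^2$ (Yang et al. 2022).

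Both bounds charge the same power of $\kappa$ to the two sources of noise. They therefore cannot say how samples should be divided between the players, which is the choice that $p$ controls. We answer this question, and our contributions are the following.

- We prove the almost sure rate of Liu et al., together with $h_k\to0$, for an anchored RSGDA at any stepsize ratio between an absolute constant and order $\kappa^2$ (Theorem 1).
- We obtain a trade-off between descent and ascent samples (Theorem 2). Its best point has leading complexity $O(\Sigma^2L\Delta\epsilon^{-4})$, where
$$\Sigma^2:=\sigma_x^2+\kappa^2\sigma_x^{2/3}\sigma_y^{4/3}+\kappa^2\sigma_y^2.$$
With restarts, the almost sure rate is $O(\Sigma\sqrt{L\Delta\log\log k/k})$ (Corollary 1).
- We prove that the trade-off is optimal up to logarithms among zero-respecting algorithms (Theorem 3), and deduce a rule for $p$ (Proposition 1).

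| Result | Factor multiplying $L\Delta\epsilon^{-4}$ | At $\sigma_x=\kappa,\ \sigma_y=1$ |
|---|---|---|
| RSGDA (Liu et al. 2023) | $\kappa^4\sigma^2$ | $\kappa^6$ |
| Smoothed-AGDA (Yang et al. 2022) | $\kappa^2\sigma^2$ | $\kappa^4$ |
| Our upper bound | $\Sigma^2$ | $\kappa^{8/3}$ |
| Lower bound for $\sigma_x\ge\sigma_y$ (Section 4.4) | $\Sigma^2/\log^{10}(2\kappa)$ | $\kappa^{8/3}/\log^{10}(2\kappa)$ |

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 states the results. The proofs are in the appendix.

## 2 Related work

**PŁ condition in minimax optimization.** Nouiehed et al. (2019) treated (1) by multi-step ascent. Yang et al. (2022) analyzed the smoothed method of Zhang et al. (2020), which uses an anchor of strength $\Theta(L)$. Laguel et al. (2024) gave high-probability bounds for that method.

Ha (2026) showed that the factor $\kappa^4$ is tight for the average squared gradient of plain SGDA with a fixed ratio and nonincreasing steps. The same paper shows that ratios $o(\kappa^2)$ can fail, which is why we modify the iteration. Pan and Li (2026) proved the deterministic lower bound $\Omega(\kappa L\Delta\epsilon^{-2})$. Faster rates in $\epsilon$ are available under smoothness assumptions on the samples (Khan and Xu 2026), which we do not make.

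**Other minimax optimization.** Under strong concavity, SAPD+ (Zhang et al. 2022) has a complexity linear in $\kappa$, in which the two variances enter additively. Lower bounds linear in $\kappa$ are due to Zhou (2026) and Zhang, Wu and Yang (2026). Our results show that under the PŁ condition the variances do not separate in this way.

**Techniques we use.** Our inner potential comes from Zhang et al. (2020) and Yang et al. (2022). The latter also use a final phase to pass between stationarity notions. Tracking a Moreau envelope along approximate subgradient steps follows Davis and Drusvyatskiy (2019) and Jin et al. (2020).

The lower bound builds on:

- maximum-type hard functions (Nemirovsky and Yudin 1983);
- zero-chains (Carmon et al. 2020) and Bernoulli oracles (Arjevani et al. 2023);
- dual chains inserted in a primal chain (Li et al. 2021);
- PŁ chains (Yue et al. 2023) and their perspective scaling (Pan and Li 2026).

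To our knowledge, the sample trade-off and the multiscale instance that certifies it are new.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean, and $s_+=\max\{s,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mathbb E_k$ for expectation given the history before iteration $k$.

### 3.2 Assumptions

**Assumption 1 (Smoothness).** $F$ is $L$-smooth.

**Assumption 2 (Sampling rule).** One call at $(x,y)$ returns either $G_x(x,y;\xi)$ or $G_y(x,y;\xi)$, with a fresh sample $\xi$. These are unbiased estimates of $\nabla_xF$ and $\nabla_yF$, with mean squared errors at most $\sigma_x^2$ and $\sigma_y^2$.

**Assumption 3 (PŁ condition in $y$).** For each $x$ the maximum $\phi(x)$ is attained, and $\|\nabla_yF(x,y)\|^2\ge2\mu[\phi(x)-F(x,y)]$ for all $y$. We set $\kappa=L/\mu\ge1$.

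We also take $\phi$ to be bounded below, and fix $\Delta>0$ with

$$\phi(x_0)-\inf\phi+[\phi(x_0)-F(x_0,y_0)]+\|\nabla_xF(x_0,y_0)\|^2/L\le\Delta.\tag{2}$$

### 3.3 Optimality

Under Assumptions 1 and 3, $\phi$ is differentiable, and $\nabla\phi(x)=\nabla_xF(x,y^*)$ for every maximizer $y^*$ (Nouiehed et al. 2019). Every $y$ is within $\|\nabla_yF(x,y)\|/\mu$ of a maximizer (Karimi et al. 2016). Hence $\|\nabla\phi-\nabla_xF\|\le\kappa\|\nabla_yF\|$, and $\nabla\phi$ is Lipschitz. We measure stationarity by

$$h:=\|\nabla\phi\|^2+\|\nabla_xF\|^2+\kappa^2\|\nabla_yF\|^2\le3\big(\|\nabla_xF\|^2+\kappa^2\|\nabla_yF\|^2\big),\tag{3}$$

and write $h_k=h(x_k,y_k)$. This is the measure of Liu et al. up to a factor of 20.

### 3.4 RSGDA and its anchored variant

> **Algorithm 1 (Anchored RSGDA).**
> **Inputs:** $x_0,y_0$, anchor $a_0$, strength $\lambda$, anchor speed $\vartheta$, probability $p\in(0,1)$, steps $\alpha_k,\eta_k$.
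>
> For $k=0,1,\dots$, draw $\xi_k$. With probability $p$, keep $y$ and set
> $$x_{k+1}=x_k-\alpha_k\big[G_x(x_k,y_k;\xi_k)+\lambda L(x_k-a_k)\big],\qquad a_{k+1}=a_k+\vartheta\alpha_k\lambda L(x_k-a_k).$$
> Otherwise, keep $x$ and $a$ and set $y_{k+1}=y_k+\eta_kG_y(x_k,y_k;\xi_k)$.

Each iteration makes one call, and $\lambda=0$ gives plain RSGDA. In our results $\lambda\ge4$, and the steps are coupled by

$$(1-p)\eta_k=\tfrac18\lambda^2p\,\alpha_k.\tag{4}$$

## 4 Anchored randomized stochastic gradient descent ascent

### 4.1 Motivation

With a weak anchor, $x$ is the fast variable. It must follow $y$ accurately, which takes many descent samples. A stronger anchor makes $x$ less sensitive both to $y$ and to its own noise. It also slows the outer progress, so more ascent samples are needed. We therefore keep the strength as a free parameter. For $m\in[1,\kappa]$ we set

$$\lambda=32m,\qquad\vartheta=c_0\lambda/\kappa,\qquad a_0=x_0,\tag{5}$$

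where $c_0$ is a small absolute constant fixed in Lemma 2.

### 4.2 Convergence under the NC-PŁ condition

**Theorem 1.** *Let Assumptions 1–3 hold. Run Algorithm 1 with (4), (5) and positive deterministic steps satisfying $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then, almost surely,*

$$h_k\to0\qquad\text{and}\qquad\min_{t<k}h_t=o\Big(1\Big/\sum_{t<k}\alpha_t\Big).$$

*Remarks.* The ratio $(1-p)\eta_k/(p\alpha_k)$ equals $128m^2$, so it need not depend on $\kappa$. The steps need not be monotone.

Our main upper bound quantifies the effect of $m$.

**Theorem 2 (Sample trade-off).** *Let Assumptions 1–3 hold, and let $m\in[1,\kappa]$ and $\epsilon>0$. Two consecutive constant-step runs of Algorithm 1, specified in Appendix A, return a point with $\mathbb Eh\le\epsilon^2$. The expected numbers of calls to $G_x$ and $G_y$ satisfy*

$$N_x\le C\frac{\kappa L\Delta}{\epsilon^2}\Big(1+\frac{\kappa\sigma_x^2}{m^2\epsilon^2}\Big)+N_0,\qquad N_y\le C\frac{m\kappa L\Delta}{\epsilon^2}\Big(1+\frac{\kappa\sigma_y^2}{\epsilon^2}\Big)+N_0,$$

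*where $N_0=C\kappa\log(2\kappa)(1+\kappa^2\sigma^2/\epsilon^2)$. The total number of calls never exceeds the sum of the two bounds.*

*Remarks.* At $m=1$ the leading term is that of Yang et al. (2022). At $m=\kappa$ the leading number of descent samples is $O(L\Delta\sigma_x^2\epsilon^{-4})$, as if there were no inner problem.

The proof uses two Moreau envelopes of $\phi$. One has the strength of the anchor and measures the inner error. The other has constant strength and measures outer progress. We evaluate the latter at $(a_k+\vartheta x_k)/(1+\vartheta)$, where the anchor terms of the update cancel.

**Corollary 1 (Convergence rate).** *Suppose $\sigma>0$ and take $m=\min\{\kappa,\max\{1,(\sigma_x/\sigma_y)^{2/3}\}\}$, with $m=\kappa$ if $\sigma_y=0$. For all sufficiently small $\epsilon$, Theorem 2 uses at most $C\Sigma^2L\Delta\epsilon^{-4}$ calls. Moreover, there is a restart schedule whose iterates satisfy*

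$$\limsup_{k\to\infty}\sqrt{\frac{k}{\log\log k}}\;\min_{t\le k}h_t\le C\,\Sigma\sqrt{L\Delta}\qquad\text{almost surely.}$$

### 4.3 A matching lower bound

An algorithm is *zero-respecting* if it starts at the origin, and its queries and output are supported on coordinates in which some earlier answer was nonzero. It may be randomized, and it may choose adaptively which oracle to call. The method of Theorem 2, started at the origin, belongs to this class.

**Theorem 3.** *Let $\kappa\ge C$, $m\in[1,\kappa]$, $\ell=\log(2m)$ and $0<\epsilon^2\le c\min\{L\Delta/\ell^2,\ \sigma_x^2/\kappa,\ \sigma_y^2\}$. There is a problem satisfying Assumptions 1–3, and (2) at the origin, with the following property. If a zero-respecting algorithm returns $\hat x$ with $\mathbb E\|\nabla\phi(\hat x)\|^2\le\epsilon^2$, then its expected numbers of calls satisfy*

$$\frac{m^2N_x}{\sigma_x^2}+\frac{N_y}{m\sigma_y^2}\ \ge\ \frac{c\,\kappa^2L\Delta}{\ell^{10}\,\epsilon^4}.$$

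*Remarks.* The leading terms of Theorem 2 make each summand on the left of order $\kappa^2L\Delta\epsilon^{-4}$. So, for every $m$, they cannot both be reduced by more than a factor $O(\ell^{10})$. The dimension of the hard problem depends on the parameters.

The instance offers two ways to discover each primal coordinate. An algorithm can detect a weak signal in $G_x$, or it can traverse a long dual chain using $G_y$. To obtain the PŁ inequality, we repeat this structure at $O(\ell)$ dyadic scales, which is the source of the logarithms.

### 4.4 Selection of $p$

Descent and ascent steps often differ in cost. Let one call to $G_x$ cost $\omega_x$ and one call to $G_y$ cost $\omega_y$.

**Proposition 1.** *Suppose $m:=(\omega_x\sigma_x^2/(\omega_y\sigma_y^2))^{1/3}$ lies in $[1,\kappa]$. For all sufficiently small $\epsilon$, the first run in Theorem 2 has $p/(1-p)=\Theta(\omega_y/\omega_x)$, and the expected total cost is*

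$$O\big(\kappa^2(\omega_x\sigma_x^2)^{1/3}(\omega_y\sigma_y^2)^{2/3}L\Delta\epsilon^{-4}\big).$$

*For $\kappa\ge C$, this is optimal among zero-respecting algorithms up to a factor $O(\log^{10}(2m))$.*

Thus $p$ should balance the two costs, while the anchor absorbs the imbalance in the noise.

With unit costs, Proposition 1 shows that $\Sigma^2$ is optimal up to logarithms when $\sigma_y\le\sigma_x\le\kappa^{3/2}\sigma_y$. For larger $\sigma_x$ we have $\Sigma^2\le3\sigma_x^2$. This is optimal because smooth nonconvex minimization alone requires $\Omega(L\Delta\sigma_x^2\epsilon^{-4})$ calls (Arjevani et al. 2023). For $\sigma_x<\sigma_y$, our total has the same order as that of Yang et al., and we claim no improvement in it.

## 5 Conclusion

We strengthened the almost sure guarantees for randomized descent ascent under the NC-PŁ condition. We also determined, up to logarithms, how descent samples can be exchanged for ascent samples. It remains open whether the logarithms in Theorem 3 can be removed, and whether that theorem extends beyond zero-respecting algorithms. We do not claim that the $\epsilon^{-2}$ terms in Theorem 2 or the iterated logarithm in Corollary 1 are optimal.

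## Appendix A. Proofs in Section 4.2

Replacing $F$ by $F(\cdot/\sqrt L)$ divides $\epsilon,\sigma_x,\sigma_y$ by $\sqrt L$ and preserves $\kappa$ and $\Delta$. We therefore take $L=1$ in all proofs.

For $4\le\lambda\le32\kappa$, define

$$K(x,y,a)=F(x,y)+\tfrac\lambda2\|x-a\|^2,\qquad d(y,a)=\min_xK,\qquad P(a)=\min_x\big\{\phi(x)+\tfrac\lambda2\|x-a\|^2\big\}.$$

Both minimized functions are $(\lambda-1)$-strongly convex, the second as a supremum of such functions. Their minimizers $\hat x(y,a)$ and $\bar x(a)$ are therefore 2-Lipschitz in each argument. Put

$$g=\nabla_xF(x,y),\quad q=\nabla_yF(x,y),\quad r=\nabla_xK,\quad v=\nabla_yd=\nabla_yF(\hat x,y),$$

$$E=(K-d)+(P-d),\qquad S=\|r\|^2/\lambda^2+\|v\|^2,\qquad T=\lambda\|x-a\|^2.$$

Both summands of $E$ are nonnegative. Strong convexity and Assumption 3 give

$$\|q-v\|\le\|x-\hat x\|\le2\|r\|/\lambda,\qquad K-d\le\|r\|^2/\lambda,\tag{6}$$

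$$P-d+\tfrac\lambda4\|\hat x-\bar x\|^2\le\phi(\hat x)-F(\hat x,y)\le\tfrac\kappa2\|v\|^2.\tag{7}$$

Since $g=r+\lambda(a-x)$ and $\lambda\le32\kappa$, it follows that

$$E\le32\kappa S,\qquad\|q\|^2\le CS,\qquad\|g\|^2\le C\lambda(\kappa S+T).\tag{8}$$

We drop iteration indices and mark the next iterate by $+$. Let $s=(1-p)\eta$ and $\nu=\alpha\sigma_x^2/\lambda+\eta\sigma_y^2$. Then (4) reads $p\alpha=8s/\lambda^2$. In the next two lemmas we assume $\eta\le c_1$ and $\lambda\alpha\le c_1$, for a sufficiently small absolute constant $c_1\le1$.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that, under (4) and for $0\le\vartheta\le1$,*

$$\mathbb E_kE^+\le E-\frac s2S+C_1\frac{s\vartheta}\lambda(\kappa S+T)+Cs\nu.$$

*Proof.* The gradient $\nabla_yE=q-2v$ is $C$-Lipschitz in $y$, and $\langle q-2v,q\rangle=\|q-v\|^2-\|v\|^2$. By (6) and (8), the ascent branch, weighted by its probability, changes $E$ in expectation by at most

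$$s\big(4\|r\|^2/\lambda^2-\|v\|^2\big)+Cs\eta(S+\sigma_y^2).$$

Next, $\nabla_xE=r$ and $\nabla_aE=\lambda[(\hat x-x)+(\hat x-\bar x)]$. Thus $E$ is $C\lambda$-smooth in $(x,a)$. By (6) and (7), $\|\nabla_aE\|^2\le C\lambda\kappa S$. The weighted descent branch therefore contributes at most

$$-8s\frac{\|r\|^2}{\lambda^2}+C\frac{s\vartheta}\lambda\sqrt{\kappa ST}+Cs\lambda\alpha\Big(S+\frac{\sigma_x^2}{\lambda^2}+\frac{\vartheta^2T}\lambda\Big).$$

Add the two bounds and take $c_1$ small. ∎

Now define

$$\zeta=\frac{a+\vartheta x}{1+\vartheta},\qquad R=\min_{u'}\{\phi(u')+2\|u'-\zeta\|^2\},$$

and let $u$ be the minimizer. Set

$$V=R-\inf\phi+\frac E{4C_1\lambda}\ge0,\qquad Z=\|u-\zeta\|^2+T+\kappa S.$$

By (3) and (8), $h\le C\kappa Z$.

**Lemma 2.** *Under (4) and (5), with $c_0$ sufficiently small, $V_0\le\Delta$ and*

$$\mathbb E_kV^+\le V-\frac{cs}{\lambda\kappa}Z+\frac{Cs}\lambda\nu.\tag{9}$$

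*Proof.* Take $c_0\le1/96$, so that $\vartheta\le1/3$.

*Step 1: The direction $g$ decreases $R$.* We have $\zeta-x=(a-x)/(1+\vartheta)$. Young's inequality gives

$$\langle g,\zeta-x\rangle\ge\tfrac34T-\|r\|\|a-x\|\ge\tfrac58T-2\|r\|^2/\lambda.$$

Smoothness and $F(u,y)\le\phi(u)$ give

$$\langle g,x-u\rangle\ge F(x,y)-\phi(u)-\|u-\zeta\|^2-\|a-x\|^2.$$

By (7), $F(x,y)=K-T/2\ge P-\frac\kappa2\|v\|^2-T/2$. Also, $\|a-\zeta\|\le\|a-x\|/4$, so

$$\phi(u)+2\|u-\zeta\|^2=R\le\phi(\bar x)+4\|\bar x-a\|^2+4\|a-\zeta\|^2\le P+\tfrac14\|a-x\|^2.$$

Combining these inequalities and using $32\le\lambda\le32\kappa$ yields

$$\langle g,\zeta-u\rangle\ge\|u-\zeta\|^2+T/16-C\kappa S.\tag{10}$$

*Step 2: The change in $R$.* In the descent branch, $\zeta^+=\zeta-\gamma G_x$ with $\gamma=\vartheta\alpha/(1+\vartheta)$. In the ascent branch, $\zeta$ is unchanged. Using $u$ as a candidate in the definition of $R^+$ gives

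$$\mathbb E_kR^+\le R-4p\gamma\langle g,\zeta-u\rangle+2p\gamma^2(\|g\|^2+\sigma_x^2).$$

Here $p\gamma$ lies between $6s\vartheta/\lambda^2$ and $8s\vartheta/\lambda^2$, and $\gamma\lambda\le c_1$. By (8) and (10),

$$\mathbb E_kR^+\le R-\frac{s\vartheta}{\lambda^2}\Big(\|u-\zeta\|^2+\frac T2-C\kappa S\Big)+\frac{Cs}\lambda\nu.$$

*Step 3: Combine the potentials.* Add the inequality of Lemma 1 with weight $1/(4C_1\lambda)$. Since $\vartheta=c_0\lambda/\kappa$,

$$\mathbb E_kV^+\le V-\frac{c_0s}{\lambda\kappa}\Big(\|u-\zeta\|^2+\frac T4\Big)-\frac s\lambda\Big(\frac1{8C_1}-Cc_0\Big)S+\frac{Cs}\lambda\nu.$$

The constant $C$ here does not depend on $c_0$, so a small $c_0$ gives (9).

Initially $a=\zeta=x_0$. Hence $R,P\le\phi(x_0)$ and

$$E=2(K-d)+P-K\le2\|g\|^2/\lambda+\phi(x_0)-F(x_0,y_0).$$

By (2), $V_0\le\Delta$. ∎

**Proof of Theorem 1.** The Robbins–Siegmund (1971) theorem concerns nonnegative adapted processes with $\mathbb E_kV_{k+1}\le V_k-U_k+b_k$ and $\sum b_k<\infty$. It states that $\sum U_k<\infty$ almost surely. The steps tend to zero, so (9) holds for all large $k$. Hence $\sum\alpha_kZ_k<\infty$ and $\sum\alpha_kh_k<\infty$ almost surely.

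For every fixed $i$, divergence of $\sum\alpha_t$ gives

$$\limsup_k\Big(\min_{t<k}h_t\Big)\sum_{t<k}\alpha_t\le\sum_{t\ge i}\alpha_th_t.$$

Letting $i\to\infty$ proves the rate.

For the last iterate we use the crossing argument of Bertsekas and Tsitsiklis (2000). In this paragraph, constants may depend on all parameters. By (8), the increment of $(x_k,y_k)$ has conditional mean of norm $O(\alpha_k\sqrt{Z_k})$. Its conditional variance is $O(\alpha_k^2(Z_k+\sigma^2))$. These variances are almost surely summable, so the martingale part converges.

We know that $\liminf h_k=0$. Suppose $\limsup\sqrt{h_k}>2\delta>0$. Then there are infinitely many disjoint intervals $[i,j)$ on which $\sqrt{h_k}\ge\delta$ and for which $\sqrt{h_i}-\sqrt{h_j}\ge\delta$. On these intervals $Z_k$ is bounded below, so

$$\sum_{i\le k<j}\alpha_k\sqrt{Z_k}=O\Big(\sum_{k\ge i}\alpha_kZ_k\Big)\to0.$$

Thus $\|(x_i,y_i)-(x_j,y_j)\|\to0$. This is impossible because $\sqrt h$ is Lipschitz. ∎

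**Proof of Theorem 2.** It suffices to reach $\mathbb Eh\le C\epsilon^2$ and then rescale $\epsilon$ by a constant.

*First run.* Use (5) and

$$\eta=\frac{c_1}{1+\kappa\sigma_y^2/\epsilon^2},\qquad\lambda\alpha=\frac{c_1}{1+\kappa\sigma_x^2/(\lambda^2\epsilon^2)},\qquad\frac p{1-p}=\frac{8\eta}{\lambda^2\alpha}.\tag{11}$$

Then (4) holds and $\nu\le2\epsilon^2/\kappa$. Let $N=\lceil\lambda\kappa\Delta/(s\epsilon^2)\rceil$, and stop at an independent uniform time $\tau\in\{0,\dots,N-1\}$. Summing (9) gives $\mathbb EZ_\tau\le C\epsilon^2$.

The expected call counts are at most

$$p(N-1)\le\frac{8\kappa\Delta}{\lambda\alpha\epsilon^2},\qquad(1-p)(N-1)\le\frac{\lambda\kappa\Delta}{\eta\epsilon^2},$$

and the total is at most $N-1$. These are the first terms in the theorem.

*Second run.* Start from $(x_\tau,y_\tau)$ with the anchor frozen at $\zeta_\tau$. Use

$$\lambda=4,\qquad\vartheta=0,\qquad p=\tfrac13,\qquad\alpha=\eta=\frac{c_1}{4(1+\kappa^2\sigma^2/\epsilon^2)}.$$

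From now on, $E,S,s,\nu$ refer to these parameters. Condition (4) holds, $\nu\le\epsilon^2/\kappa^2$, and $\bar x=u_\tau$.

At the start, (6) and (8) give

$$S\le C(\|g\|^2+\|x_\tau-\zeta_\tau\|^2+\|q\|^2)\le C\kappa Z_\tau.$$

Hence $\mathbb EE\le C\kappa^2\epsilon^2$. Lemma 1 and (8) give

$$\mathbb EE^+\le\mathbb EE-\frac s2\mathbb ES+\frac{Cs\epsilon^2}{\kappa^2}\le\Big(1-\frac s{64\kappa}\Big)\mathbb EE+\frac{Cs\epsilon^2}{\kappa^2}.$$

After $N'=\lceil192\kappa s^{-1}\log(2\kappa)\rceil$ steps, $\mathbb EE\le C\epsilon^2/\kappa$. Return the iterate at an independent uniform time in $\{N',\dots,2N'-1\}$. Summing the first inequality shows that $\mathbb ES\le C\epsilon^2/\kappa^2$ at this point.

By (6) and (7), $\|x-u_\tau\|^2\le C\kappa S$. Since $g=r-4(x-\zeta_\tau)$, (3) and (8) give

$$\mathbb Eh\le C\,\mathbb E\big[\kappa^2S+\|u_\tau-\zeta_\tau\|^2\big]\le C\epsilon^2.$$

This run makes at most $2N'\le N_0$ calls. ∎

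**Proof of Corollary 1.** In each of the three cases defining $m$, we have $\kappa^2(\sigma_x^2/m^2+m\sigma_y^2)\le2\Sigma^2$. The remaining terms in Theorem 2 are $O(\epsilon^{-2})$, which proves the first claim.

In round $j=1,2,\dots$, apply Theorem 2 independently $\lceil2\log_2(j+1)\rceil$ times from $(x_0,y_0)$, with $\epsilon^2=2^{-j}$. By Markov's inequality, the probability that every output has $h>2^{1-j}$ is at most $(j+1)^{-2}$. By Borel–Cantelli, this almost surely happens in only finitely many rounds.

For large $j$, the first $j$ rounds take at most $k_j=C\Sigma^2\Delta4^j\log j$ iterations. If $k_j\le k<k_{j+1}$ and $k$ is large, then $j\le\log k$, and

$$\min_{t\le k}h_t\le2^{1-j}\le C\Sigma\sqrt{\Delta\log\log k/k}.\qquad∎$$

## Appendix B. Proofs in Section 4.3

Auxiliary notation in this appendix is independent of Appendix A. Fix two $C^\infty$ functions on $\mathbb R$:

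- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
- $\Phi\ge0$ has compactly supported derivative, with $0\le\Phi'\le1$, $\Phi'=1$ on $[-1,1]$, and $|\Phi''|\le\frac12$.

### B.1 Two building blocks

Let $M\ge16$ be an integer. No constant below depends on $M$. Define

$$\beta_A(s,s')=A^2\big[\Phi(1)-\tfrac12-\Psi(s/A)\Phi(s'/A)\big]\quad(A>0),\qquad\beta_A=0\quad(A\le0).$$

On $A>0$, the derivatives of order $i\le2$ in $(A,s,s')$ are bounded by $CA^{2-i}$, because $\Psi'$ and $\Phi'$ have compact support. Thus $\beta$ is $C$-smooth on $\mathbb R^3$.

The first block is a *delay chain* with amplitude $A$, variables $z\in\mathbb R^{2M}$ and output $o\in\mathbb R$. With $z_0=A$, let

$$Q(A,z,o)=\sum_{i=1}^{2M}\big[\tfrac12z_i^2+\beta_A(z_{i-1},z_i)\big]+\sum_{i=M+1}^{2M}\big[\tfrac12(o/M)^2+\beta_A(z_i,o/M)\big].$$

It is $C$-smooth in $(\sqrt MA,z,o)$. We write $\nabla Q$ for its gradient in $(z,o)$.

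**Lemma 3.**

(a) *$0\le Q\le CM\|\nabla Q\|^2$.*

(b) *Always $\partial_oQ\le o/M$. If $A>0$ and $o\le MA/2$, some entry of $\nabla Q$ is at most $-A/2$.*

(c) *$|\partial_AQ|\le CMA_+$ and $|\partial_AQ|^2\le CMQ$.*

(d) *If $0\le i<M$, $o=0$ and $z_l=0$ for $l>i$, then $\nabla Q$ is supported on $z_1,\dots,z_{i+1}$, and $|\partial_{z_{i+1}}Q|\le A_+$.*

*Proof.* Part (d) and the first claims in (b) and (c) follow by differentiation. If $A\le0$, then $Q=\|z\|^2/2+o^2/(2M)$, and (a) is clear. For the rest of (a) and (b), homogeneity lets us take $A=1$.

The function $\psi(s)=s^2/2+\Phi(1)-1/2-\Phi(s)$ is $\frac12$-strongly convex with minimum $\psi(1)=0$. Hence $0\le\psi\le(\psi')^2$, and $\psi'\le-\frac12$ on $(-\infty,\frac12]$. Each bracket in $Q$ is at least a value of $\psi$, so $Q\ge0$.

Suppose some $z_i<\frac12$. The first such index has $\partial_{z_i}Q\le\psi'(z_i)\le-\frac12$. The entries of $\nabla Q$ differ from those of $(z,o/M)$ by at most $C$. Therefore $Q\le CM(1+\|\nabla Q\|^2)\le CM\|\nabla Q\|^2$.

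If all $z_i\ge\frac12$, then $Q$ and its gradient agree with those of $\sum_i\psi(z_i)+M\psi(o/M)$. This gives (a) and (b).

The second claim in (c) holds because $Q$ is nonnegative and $CM$-smooth in $A$. ∎

The second block is an *amplifier*. Let $\rho(s)=2M[\Phi(s/2M)-\Phi(0)]$. It is the identity on $[-2M,2M]$, and $|\rho|\le CM$, $0\le\rho'\le1$ and $|\rho''|\le1/M$. Define

$$\Gamma(d,w)=\begin{cases}dw,&d\ge0,\\ dw\,\Psi(|w/d|),&d<0,\end{cases}\qquad H(d,w)=\Gamma(\rho(d),\rho(w))-\chi(w),$$

where $\chi(w)=w^2/(2M)+C_2\operatorname{dist}(w,[0,M])^2$ and $C_2$ is a large absolute constant. Put $\bar H(d)=\max_wH(d,w)$.

**Lemma 4.**

(a) *$H$ is $C$-smooth, $|\partial_dH|\le CM$, and $H(d,0)=0$. For $d\le0$, also $\nabla H(d,0)=0$.*

(b) *$\bar H(d)-H(d,w)\le CM(\partial_wH)^2$.*

(c) *$\bar H$ is continuously differentiable, nondecreasing, and zero on $d\le0$.*

(d) *If $0\le d\le M$ and $e=\min\{d,1\}$, then $Me\le\bar H'(d)\le CMe$. Moreover, $\partial_wH\ge e-w/M$ for $w\le Me$.*

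*Proof.* The function $\Gamma$ is positively homogeneous of degree two and $C^\infty$ away from the origin, so it is $C$-smooth. The bounds on $\rho$ now give (a).

Let $d\ge0$. The term $\rho(d)\rho''(w)$ is bounded by $C$ and vanishes for $|w|\le2M$. For large $C_2$, $H$ is therefore $1/M$-strongly concave in $w$. Its maximizer is $w^*=Md$ if $d\le1$, and satisfies $w^*\ge M$ otherwise. Since $\bar H'(d)=\rho'(d)\rho(w^*)$, the claims for $d\ge0$ follow.

Let $d<0$ and $\delta=|\rho(d)|$. The $w$-derivative of $\Gamma(\rho(d),\rho(w))$ is nonpositive and has magnitude at most $C|w|$. By (a), $|H|\le Cw^2$.

For large $C_2$, we have $\partial_wH\ge|w|$ on $w<0$, $\partial_wH\le0$ on $w\ge0$, and $\partial_wH\le-w$ on $w\ge2M$. Thus $\bar H(d)=0$, and (b) holds outside $[0,2M]$. Inside that interval,

$$-H=\chi(w)+w\delta\Psi(w/\delta)\le w|\partial_wH|\le M(\partial_wH)^2,$$

by convexity of $\chi$ and $\chi'(w)\ge w/M$. ∎

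### B.2 One multiscale stage

Let $K\ge8$ be a power of two. Take $M=C_\star K$, where the absolute integer $C_\star\ge2$ is fixed in Lemma 5. Let $n\ge M$ be a power of two.

The *levels* are $k=1,2,4,\dots,K$, and there are $S=1+\log_2K$ of them. Level $k$ partitions $\{1,\dots,n\}$ into consecutive blocks $I_{k,b}$ of size $k$.

A stage has a primal vector $x\in\mathbb R^n$, an auxiliary scalar $t\in[-1,1]$, and a dual vector $y_{k,b}$ for each block. Write

$$(w_{k,b},z_{k,b},o_{k,b})=\sqrt k\,y_{k,b},\qquad A_{k,b}=\rho(w_{k,b})/M,$$

$$d_k=kt-1,\qquad d_{k,b}=d_k-\sum_{i\in I_{k,b}}x_i.$$

Let $x_{[k,b]}$ be the restriction of $x$ to those of the blocks $b-1,b,b+1$ that exist. For $b\ge2$ and $d_k>0$, put

$$\Theta_{k,b}=\Big[1-\Psi\Big(\frac{w_{k,b}^2+64k\|x_{[k,b]}\|^2}{d_k^2}\Big)\Big]\Big[1-\Psi\Big(\frac{o_{k,b-1}}{d_k}\Big)\Big].$$

In all other cases put $\Theta_{k,b}=0$. Call a block *masked* if $\Theta_{k,b}>0$. For a masked block,

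$$|w_{k,b}|\le d_k,\quad o_{k,b-1}<\frac{d_k}2,\quad k\|x_{[k,b]}\|^2\le\frac{d_k^2}{128},\quad|d_{k,b'}-d_k|\le\frac{d_k}8\ \ (b'=b-1,b).\tag{12}$$

By Lemma 4(a), there is an absolute constant $C_3$ such that $|H(d_{k,b},w_{k,b})|<C_3d_k^2$ for masked blocks. Define

$$R_{k,b}=\Theta_{k,b}\big[H(d_{k,b},w_{k,b})+C_3d_k^2\big]\ge0,$$

$$B_{k,b}=H(d_{k,b},w_{k,b})-Q(A_{k,b},z_{k,b},o_{k,b})-R_{k,b},$$

$$\mathcal H(t,x,y)=\sum_k\frac1k\sum_bB_{k,b},\qquad\bar{\mathcal H}(t,x)=\sum_k\frac1k\sum_b\bar H(d_{k,b})\ge\mathcal H(t,x,y).$$

We first check smoothness. In the variables $(d_k,w_{k,b},o_{k,b-1},\sqrt kx_{[k,b]})$, derivatives of $\Theta_{k,b}$ of order $i\le2$ have norm at most $Cd_k^{-i}$. On its support, the other factor of $R_{k,b}$ has size $O(d_k^2)$, has gradient $O(d_k)$, and is $C$-smooth. Thus $R_{k,b}$ is $C$-smooth, including across $d_k=0$. Being nonnegative, it has zero gradient whenever the block is unmasked.

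By Lemma 3(c), $Q(\rho(w)/M,z,o)$ is also $C$-smooth. Each level has $n/k$ blocks, and each coordinate of $x$ or $y$ enters at most three of its terms. Each level of $\mathcal H$ is therefore $C$-smooth in $(\sqrt nt,x,y)$, and $\mathcal H$ is $CS$-smooth in these variables.

The next lemma is the source of the PŁ inequality. It says that a small shift of $t$ compensates for the value lost in masked blocks.

**Lemma 5.** *Given $(t,x,y)$, let $g=\|\nabla_y\mathcal H(t,x,y)\|$. There is $t'\in[-1,1]$ such that*

$$|t'-t|\le Cg^2,\qquad\bar{\mathcal H}(t',x)\le\mathcal H(t,x,y)+CSng^2.$$

*Proof.* Let $g_{k,b}$ be the norm of the gradient of $\sum_{b'}B_{k,b'}$ in $(w_{k,b},z_{k,b},o_{k,b})$. Then $g^2=\sum_{k,b}g_{k,b}^2/k$. If $d_k>0$, put $e_k=\min\{d_k,1\}$. Since $d_k\le K$, we have $d_k/M\le e_k/C_\star$. In Steps 1–3 we fix a level and drop the index $k$.

*Step 1: The effect of a mask on a chain.* The only mask involving $(z_b,o_b)$ is $R_{b+1}$. It is independent of $z_b$ and nonincreasing in $o_b$. It therefore cannot reduce the magnitude of a negative entry of $\nabla Q_b$. If $b+1$ is masked and $\partial_oQ_b>0$, then $\partial_oQ_b\le o_b/M\le d/M$. Consequently,

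$$\|\nabla Q_b\|\le g_b+(d/M)\,\mathbf 1\{b+1\text{ is masked}\}.\tag{13}$$

*Step 2: The block before a masked run has a large gradient.* Suppose $b$ is unmasked and $b+1$ is masked. We claim that $g_b\ge ce$.

If $A_b\ge d/M$, then $o_b\le MA_b/2$. Lemma 3(b) and Step 1 then give $g_b\ge A_b/2$. So in every case

$$(A_b)_+\le2g_b+e/C_\star.$$

If $A_b<e/4$, then $w_b<Me/4$, and (12) and Lemma 4(d) give $\partial_wH\ge e/2$. By Lemma 3(c), the derivative of $Q_b$ in $w_b$ has magnitude at most $C(A_b)_+$. Hence

$$e/2\le g_b+C(A_b)_+,$$

and this inequality is trivial if $A_b\ge e/4$. Its constant does not depend on $C_\star$. Fixing $C_\star$ large proves the claim.

The first block of a level is never masked. Therefore

$$e_k^2/k\le Cg^2\quad\text{for every level that contains a masked block.}\tag{14}$$

*Step 3: The value of each block.* For an unmasked block, (13) and Step 2 give $\|\nabla Q_b\|\le Cg_b$. By Lemma 3, $Q_b\le CMg_b^2$, and the derivative of $Q_b$ in $w_b$ is $O(g_b)$. Thus $|\partial_wH|\le Cg_b$, and Lemma 4(b) applies.

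For a masked block, $H-R_b\ge-C_3d^2$, and (13) and Lemma 3(a) bound $Q_b$. We obtain

$$B_{k,b}\ge\begin{cases}\bar H(d_{k,b})-CMg_{k,b}^2,&\text{if unmasked},\\-Cd_k^2-CMg_{k,b}^2,&\text{if masked}.\end{cases}\tag{15}$$

*Step 4: The total loss.* If no block is masked, take $t'=t$. Otherwise $t>0$. Let $U$ be the union of the masked blocks over all levels.

A masked block has $\bar H(d_{k,b})+Cd_k^2\le CMd_ke_k$, and level $k$ has at most $|U|/k$ such blocks. Summing over the levels that contain one,

$$\sum_kd_ke_k/k^2\le Ctg^2.$$

Indeed, at most one level has $0<d_k\le1$. Its term is $e_k^2/k^2\le Ctg^2$, by (14) and $1/k<t$. Every other term is at most $t/k$ with $1/k\le Cg^2$, and these bounds sum geometrically. Thus, for an absolute constant $C_4$,

$$\bar{\mathcal H}(t,x)-\mathcal H(t,x,y)\le CMg^2+C_4Mt|U|g^2.\tag{16}$$

*Step 5: The choice of $t'$.* There are three cases.

*Case 1: $t<2/K$.* Then $Mt|U|\le2C_\star n$, and $t'=t$ works.

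*Case 2: $t<128C_4g^2$.* Take $t'=-t$. By (12), every masked block has $d_{k,b}<0$ at $t'$, so it contributes zero to $\bar{\mathcal H}(t',x)$. Monotonicity of $\bar H$ and (15) give

$$\bar{\mathcal H}(t',x)-\mathcal H(t,x,y)\le CMg^2+CSnt^2\le CSng^2.$$

*Case 3: $t\ge\max\{2/K,\ 128C_4g^2\}$.* Let $k_0\le K$ be the level with $2\le k_0t<4$. Every masked block has size greater than $1/t$, hence at least $k_0/2$. Replace each masked block of size $k_0/2$ by its dyadic parent.

By (12), every resulting block $I$ satisfies $\|x_I\|^2\le|I|t^2/128$. Their union $U'\supseteq U$ satisfies the same bound, because dyadic blocks are nested or disjoint. So on at least half of the level-$k_0$ blocks in $U'$, the mean of $x$ has magnitude at most $t/8$.

For these blocks, $d_{k_0,b}$ stays in $[\frac12,\frac72]$ as the auxiliary variable ranges over $[7t/8,t]$. By Lemma 4, the derivative of $\bar{\mathcal H}(\cdot,x)$ on that interval is at least

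$$\frac{|U|}{2k_0}\cdot\frac M2\ge\frac{Mt|U|}{16}.$$

Taking $t'=t-16C_4g^2\ge7t/8$ cancels the last term of (16). ∎

### B.3 The hard function

Take $J$ stages with variables $(t_j,x^j,y^j)$. Set

$$a_1=1,\qquad a_{j+1}=\Psi\Big(\frac8n\sum_{i>n/2}x_i^j\Big)\quad(1\le j\le J),$$

$$\mathcal L(t,x,y)=\frac12\|x\|^2+\sum_{j=1}^J\Big[\mathcal H(t_j,x^j,y^j)+\Lambda n\Big(\frac{t_j^2}2-a_j(t_j+1)\Big)\Big].$$

Choose $\Lambda=CS\ge2$ large enough that $\mathcal L$ is $\Lambda/2$-strongly convex in $\sqrt nt$. Define

$$\mathcal F(x,y)=\min_{t\in[-1,1]^J}\mathcal L(t,x,y).$$

Let $\bar{\mathcal L}$ be $\mathcal L$ with $\bar{\mathcal H}$ in place of $\mathcal H$, and put $\varphi(x)=\min_{t\in[-1,1]^J}\bar{\mathcal L}(t,x)$.

**Lemma 6.**

(a) *$\mathcal F$ is $CS$-smooth. Its maximum in $y$ is attained and equals $\varphi$, and $\varphi-\mathcal F\le CSn\|\nabla_y\mathcal F\|^2$.*

(b) *Both $\varphi(0)-\inf\varphi$ and $\varphi(0)-\mathcal F(0,0)$ are at most $CSnJ$, and $\nabla_x\mathcal F(0,0)=0$.*

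(c) *If the second half of $x^J$ is zero, then $\|\nabla\varphi(x)\|\ge\sqrt n/15$.*

*Proof.* (a) On its domain, $\mathcal L$ is $CS$-smooth in $(\sqrt nt,x,y)$. By strong convexity, the minimizing $\sqrt nt$ is $C$-Lipschitz in $(x,y)$. By Danskin's theorem, $\nabla\mathcal F=\nabla_{x,y}\mathcal L$ at that minimizer. This proves smoothness.

Clearly $\mathcal F\le\varphi$. Apply Lemma 5 in each stage at the minimizing $t$. The term multiplied by $\Lambda n$ is 2-Lipschitz in $t_j$, so

$$\varphi(x)\le\bar{\mathcal L}(t',x)\le\mathcal F(x,y)+CSn\|\nabla_y\mathcal F(x,y)\|^2.$$

Gradient ascent in $y$ with a small constant step therefore drives $\varphi-\mathcal F$ to zero geometrically. Its steps are summable, and its limit attains $\varphi(x)$.

(b) We have $\varphi\ge-2\Lambda nJ$ and $\varphi(0)\le\bar{\mathcal L}(0,0)\le0$. The function $\mathcal H(\cdot,0,0)$ vanishes near zero, so smoothness bounds its magnitude by $CSn$ on $[-1,1]$. This gives both gap bounds. The gradient claim follows from $\partial_dH(d,0)=0$ and the flatness of $\Psi$ near zero.

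(c) By (a) and Section 3.3, $\varphi$ is differentiable. Hence $\nabla\varphi(x)=\nabla_x\bar{\mathcal L}(t,x)$ at any minimizing $t$. Take the first $j$ with $a_{j+1}<1$. Then $a_j=1$, and the mean of the second half of $x^j$ is below $1/8$.

Drop the index $j$, and let $D$ be the gradient of $\varphi$ in this stage. Put

$$W_i=\sum_{(k,b):\,i\in I_{k,b}}\bar H'(d_{k,b})/k\ge0.$$

The next stage contributes only nonpositive entries to $D$. So $D\le x-W$ entrywise. Also, $\sum_iW_i=\partial_t\bar{\mathcal H}$.

Suppose $t\le\frac12$. Optimality in $t$ gives $\sum_iW_i\ge\Lambda n(1-t)\ge n$, so $\|W\|\ge\sqrt n$. Only blocks on which the mean of $x$ is below $t$ contribute to $W$. Therefore $\langle W,x\rangle\le\frac12\sum_iW_i\le\frac12\sqrt n\|W\|$. Pairing $D\le x-W$ with $W$ yields

$$\|D\|\ge\|W\|-\sqrt n/2\ge\sqrt n/2.$$

Suppose $t>\frac12$. Let $\bar x_b$ and $\bar D_b$ be the means over a block of level 8. If $\bar x_b<\frac14$, then $d_{8,b}>1$, and one of the following holds:

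- $d_{8,b}\le M$, so that $W_i\ge M/8\ge2$ on the block;
- $d_{8,b}>M$, so that $\bar x_b\le-1$.

In both cases $\bar D_b\le\min\{\bar x_b,-1\}$. Thus every level-8 block satisfies $\bar x_b\ge\frac14-\frac54|\bar D_b|$. Averaging over the second half gives $\frac18\ge\frac14-\frac54\sqrt{2/n}\,\|D\|$, which implies (c). ∎

### B.4 The oracle

**Lemma 7.** *For $\pi_x,\pi_y\in(0,1]$, there are unbiased oracles for $\mathcal F$ with variances at most $CSM^2/\pi_x$ and $CS/\pi_y$ that have the following property. If a zero-respecting algorithm satisfies*

$$2S\pi_xN_x+S\pi_yN_y/M\le nJ/4,\tag{17}$$

*then the second half of its output $x^J$ is zero with probability at least $\frac12$.*

*Proof. Step 1: The support of the gradient.* Fix a query. Call stage $j$ *live* if $j=1$, or $(x^j,y^j)\ne0$, or the second half of $x^{j-1}$ is nonzero. Every stage after the last live one has $a_j=0$ and minimizer $t_j=0$. The gradient of $\mathcal F$ vanishes in all its coordinates.

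Consider the last live stage. Its primal gradient is the sum of a vector supported on $\operatorname{supp}x$ and the *signals*

$$-\frac1k(1-\Theta_{k,b})\,\partial_dH(d_{k,b},w_{k,b})\,\mathbf 1_{I_{k,b}}.$$

A signal at level $k$ has squared norm at most $CM^2/k$.

The *frontier* $f_k$ is the least block $b$ at level $k$ such that:

- $x$ vanishes on block $b$ and all later blocks;
- $y_{k,b'}=0$ for all $b'>b$;
- $o_{k,b}=0$, and $(z_{k,b})_l=0$ for all $l\ge M$.

For $b>f_k$, the term $B_{k,b}$ has zero gradient in $(x,y)$. To see this, note that its chain has $A=0$, $z=0$ and $o=0$. If $d_k>0$, then $\Theta_{k,b}=1$ nearby, so $H-R_{k,b}=-C_3d_k^2$. If $d_k\le0$, the claim follows from Lemma 4(a).

Let $i<M$ be the last nonzero index of $z_{k,f_k}$, or $0$ if there is none. By Lemma 3(d), the dual gradient in block $f_k$ is supported on $w$ and $z_1,\dots,z_{i+1}$. Its entry corresponding to $z_{i+1}$, in the coordinates $y$, has square at most $C/k$.

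*Step 2: The noise.* For a call to $G_x$, draw independent Bernoulli variables $\xi_k$ with means $\pi_x/k$. Multiply the signals of blocks $f_k$ and, if it exists, $f_k-1$ by $k\xi_k/\pi_x$.

For a call to $G_y$, use means $\pi_y/k$. Multiply the entry corresponding to $z_{i+1}$ in block $f_k$ by $k\xi_k/\pi_y$.

All other terms are returned exactly, as are levels with no frontier. The oracles are unbiased and have the stated variances.

*Step 3: Counting progress.* For the analysis, maintain a stage $j$, an integer $0\le P\le n/2$, and counters $0\le i_k<M$. Initially $j=1$ and $P=i_k=0$. The *allowed* coordinates are all those of earlier stages, together with the following coordinates of stage $j$:

- $x_1,\dots,x_P$;
- at level $k$, all dual blocks $b\le\lceil P/k\rceil$;
- in dual block $\lceil P/k\rceil+1$, the coordinates $w,z_1,\dots,z_{i_k}$.

After a call to $G_x$, add $2k$ to $P$ for each $k$ with $\xi_k=1$. After a call to $G_y$, add one to $i_k$ for each such $k$. Whenever $i_k$ reaches $M$, reset it and add $k$ to $P$. If these updates make $P>n/2$, move to the next stage and reset $P$ and all counters. The allowed set only grows.

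We claim that every answer is supported on the updated allowed set. By induction, the query is supported on the current allowed set, so its last live stage is at most $j$. If it is smaller than $j$, the claim follows from Step 1. Otherwise $f_k\le\lceil P/k\rceil+1$ at every level.

For $G_x$, signals from blocks up to $f_k-2$ are supported below $P$. The two remaining signals appear only if $\xi_k=1$, and they are supported below $P+2k$. For $G_y$, the only coordinate at level $k$ that can lie outside the current allowed set is $z_{i_k+1}$ in block $\lceil P/k\rceil+1$. It appears only if $\xi_k=1$. This proves the claim.

The sum of all increments of $P$ is at most

$$\sum_{\text{calls to }G_x}\sum_k2k\xi_k+\sum_{\text{calls to }G_y}\sum_k\frac kM\xi_k.$$

Each call is chosen before its sample is drawn, so the expectation of this sum is the left side of (17). Leaving stage $J$ requires total increments greater than $nJ/2$. By Markov's inequality, this has probability at most $\frac12$. Until it happens, the second half of $x^J$ is not allowed. ∎

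**Proof of Theorem 3.** Let $K$ be the largest power of two not exceeding $\max\{8,c'm/\ell^2\}$. Let $n$ be the largest power of two not exceeding $c''\kappa/\ell^2$. Put $J=\lfloor c''\Delta/(\ell^2\epsilon^2)\rfloor$.

Choose first $c''$ and then $c'$ as small absolute constants. Under the hypotheses of the theorem,

$$S\le C\ell,\qquad cm/\ell^2\le M\le Cm,\qquad M\le n,\qquad J\ge1.$$

Let $L_0=CS$ be the smoothness bound in Lemma 6, let $\gamma=30\epsilon/\sqrt n$, and define

$$F(u)=L_0\gamma^2\,\mathcal F\big(u/(L_0\gamma)\big).$$

This function is 1-smooth, and its gradients are those of $\mathcal F$ multiplied by $\gamma$. By Lemma 6,

$$\phi-F\le CS^2n\|\nabla_yF\|^2\le\tfrac\kappa2\|\nabla_yF\|^2.$$

The left side of (2) at the origin is at most $CS^2\epsilon^2J\le\Delta$.

Scale the oracles of Lemma 7 in the same way, with

$$\pi_x=\frac{CSM^2\epsilon^2}{n\sigma_x^2},\qquad\pi_y=\frac{CS\epsilon^2}{n\sigma_y^2}.$$

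Since $SM^2/n\le\kappa$ and $S\le n$, the restriction on $\epsilon$ makes both probabilities at most one. Assumption 2 then holds.

If (17) held, Lemmas 6(c) and 7 would give $\|\nabla\phi(\hat x)\|\ge2\epsilon$ with probability at least $\frac12$. This contradicts $\mathbb E\|\nabla\phi(\hat x)\|^2\le\epsilon^2$. Therefore

$$\frac{M^2N_x}{\sigma_x^2}+\frac{N_y}{M\sigma_y^2}\ge\frac{cn^2J}{S^2\epsilon^2}\ge\frac{c\kappa^2\Delta}{\ell^8\epsilon^4}.$$

Replacing $M$ by $m$ loses at most a further factor $C\ell^2$. ∎

## Appendix C. Proofs in Section 4.4

**Proof of Proposition 1.** By (11), as $\epsilon\to0$,

$$\frac p{1-p}\to\frac{8\sigma_x^2}{\lambda^3\sigma_y^2}=\frac8{32^3}\cdot\frac{\omega_y}{\omega_x}.$$

The choice of $m$ gives

$$\frac{\omega_x\sigma_x^2}{m^2}=m\omega_y\sigma_y^2=(\omega_x\sigma_x^2)^{1/3}(\omega_y\sigma_y^2)^{2/3}.$$

The cost bound now follows from Theorem 2. Multiplying the inequality of Theorem 3 by this common value turns its left side into $\omega_xN_x+\omega_yN_y$, which proves the lower bound. ∎
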